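# The Price of Interaction: Networks That Compute AND Privately with Bounded Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parties at the vertices of a 2-connected graph each hold one bit and communicate along the edges. They must compute the AND of their bits with perfect correctness and perfect privacy against one semi-honest party, without a trusted dealer. We determine the families of graphs on which a bounded number of random bits suffices. There are exactly two obstructions. One is the inverse toughness $\sigma$. The other is the length $\lambda$ of a longest necklace, a decomposition of the graph into a ring of subgraphs glued at single vertices. The number of random bits needed is $\Omega(\sigma+\log\lambda)$ and $O(\sigma^4\log(\sigma\lambda))$. Hence it is $\Theta(\log\lambda)$ on Hamiltonian graphs and on graphs of bounded degree, and it is bounded on 3-connected planar graphs. When $\sigma$ and $\lambda$ are bounded, bounded randomness also suffices for every circuit laid out on the graph with a bounded number of gates and wires per vertex.

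## I. Introduction

Each vertex of a graph holds an input bit and exchanges messages with its neighbors. At the end, every vertex must know the AND of all inputs, and no single vertex may learn anything beyond this value and its own bit. All coins are tossed by the vertices, so any correlation between them must be built along the edges. We ask how the total number of coins depends on the graph.

A cycle of length $n\ge4$ shows why interaction matters. A dealer can share $n$ secret bits on its edges using two random bits. As in the two-path scheme of [1], it splits the vertices into two arcs, each with at least two vertices. Along the edges meeting each arc it writes one mask plus the running parity of the secrets. Computing AND on the same cycle turns out to take $\Theta(\log n)$ random bits. On a circular ladder, which is only one vertex wider, a constant number suffices.

Multi-secret sharing has been used to prove randomness lower bounds for three-party computation [2]–[4]. Marszalik [1] classified binary sharing on $K_4$, observed that it cannot give a lower bound above two bits, and proposed studying larger graphs and the constraints of interaction. On complete graphs, constant randomness is equivalent to having linear-size circuits [5]. There AND needs at least two bits [6], and successive upper bounds are eight [6], six [7] and, for large $n$, five [8]. A constant also suffices on a chain of parties supplied with correlated randomness [4].

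The closest earlier work concerns incomplete networks. Bläser et al. [9] found the worst-case randomness of parity over $k$-connected graphs. Jakoby et al. [10] gave a general lower bound, protocols for symmetric functions on $k$-connected graphs, and nearly matching bounds for threshold functions on directed cycles. Our two lower bounds are in the spirit of that work. Our main contribution is that there is no third obstruction. For every 2-connected graph $G$, the number $\rho(G)$ of random bits needed for perfectly correct, perfectly 1-private AND satisfies

$$\max\{\sigma/2-1,\ \log_2\lambda-3\}\ \le\ \rho(G)\ \le\ O\big(\sigma^4\log(\sigma\lambda)\big), \tag{1}$$

with $\sigma$ and $\lambda$ as defined in Section II. Neither side involves the number of parties.

The structural result behind the upper bound is that the vertices can be partitioned into $O(\sigma^2\lambda)$ classes, none of which disconnects the graph. A key can then be sent to everyone outside a class, so the network can act as its own dealer. Handling long necklaces by counting reduces the dependence on $\lambda$ to a logarithm.

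The main text proves the lower bounds, derives the partition theorem from two lemmas, and constructs the protocols. The appendices prove those lemmas and a decomposition lemma.

## II. Model and Necklaces

Throughout, $G$ is a finite simple 2-connected graph with at least three vertices. See [9] for networks that are not 2-connected.

**Definition (Private protocol).** A protocol on $G$ has a fixed finite number of rounds. In each round, every vertex tosses fair coins and then sends a possibly empty message to each neighbor. The number of tosses may depend on everything the vertex has seen. Its *view* consists of its input followed by a sequence of *symbols*: for each round, its coin string and then the received messages in a fixed order.

The protocol *privately computes* $f$ if two conditions hold.

- Every vertex always outputs $f(x)$, as a function of its view.
- The view of $v$ has the same distribution on inputs $x,y$ whenever $x_v=y_v$ and $f(x)=f(y)$.

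An *execution* is a tuple of views that occurs with positive probability. The *cost* is the largest total number of tosses in an execution, and $\rho(G)$ is the least cost of privately computing AND. At cost $r$, every execution has probability at least $2^{-r}$, so each input has at most $2^r$ executions.

Write $\omega(H)$ for the number of components of $H$, and set

$$\sigma(G):=\max_{\emptyset\ne S\subseteq V(G)}\frac{\omega(G-S)}{|S|}. \tag{2}$$

This is the larger of $1$ and the reciprocal of Chvátal's toughness [11].

A *necklace* of a graph is a cyclic sequence of $k\ge3$ distinct vertices $c_1,\dots,c_k$, called *joints*, together with a partition of the other vertices into possibly empty sets $W_1,\dots,W_k$. Every edge must lie inside some *bead* $W_i\cup\{c_i,c_{i+1}\}$. The *open arc* from $c_i$ to $c_j$ is

$$W_i\cup\{c_{i+1}\}\cup W_{i+1}\cup\dots\cup W_{j-1}.$$

It has no neighbors other than $c_i$ and $c_j$. Let $\lambda(G)$ be the largest number of joints in a necklace, with $\lambda(G)=2$ if there is none. Thus $\lambda=n$ for the $n$-cycle and $\lambda=2$ for 3-connected graphs.

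We use two published results.

**Spanning trees** (Win [12]). Let $k\ge3$ be an integer and $H$ a connected graph with $\omega(H-S)\le(k-2)|S|+2$ for every vertex set $S$. Then $H$ has a spanning tree of maximum degree at most $k$.

**Two-party evaluation** (Beaver's multiplication triples [13]). For every $N$ there is a *correlated pair* $(R,R')$, sampled from $O(N)$ fair bits, with the following property. Let $F$ have a Boolean circuit of size at most $N$. An *evaluator* holding $(\alpha,R)$ and a *helper* holding $(\beta,R')$ have a deterministic protocol in which the evaluator learns $F(\alpha,\beta)$. The distribution of the evaluator's view, including $R$, depends only on $\alpha$ and $F(\alpha,\beta)$. That of the helper's view, including $R'$, depends only on $\beta$.

## III. The Two Obstructions

Fix a private protocol for AND of cost $r$. The first bound counts the places at which a separator must notice a changed input.

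**Proposition 1 (Separators).** $\sigma(G)\le2(r+1)$.

*Proof.* Let $S$ be nonempty, and let $D_1,\dots,D_q$ be the components of $G-S$. Let $x^0$ be the all-ones input. Obtain $x^i$ from it by changing one bit in $D_i$. For $h\in S$, let $P_h$ be the distribution of its view on $x^0$. By privacy, its view has one common distribution $Q_h$ on $x^1,\dots,x^q$.

Call a symbol in a view of $h$ *light* if its probability under $(P_h+Q_h)/2$, given the preceding symbols, is at most $1/2$. Every possible view has probability at least $2^{-r-1}$ under this mixture, so it has at most $r+1$ light symbols. Let $N_{h,i}$ count the light symbols that are messages from $D_i$.

Run $x^0$ and $x^i$ with the same coin tapes. The outputs differ, so there is a first round in which the view of some $h\in S$ differs. Before that round, all views outside $D_i$ agree. Hence the first differing symbol of $h$ is a message from $D_i$. Of two different symbols following the same prefix, at least one is light. Therefore

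$$1\le\sum_{h\in S}\big(\mathbb E_{P_h}N_{h,i}+\mathbb E_{Q_h}N_{h,i}\big).$$

Summing over $i$ gives $q\le2|S|(r+1)$. ∎

The second bound is a cut-and-paste argument carried out one round at a time. It uses the absence of a dealer: views from different executions can be combined whenever the messages match on every edge.

**Proposition 2 (Necklaces).** $\lambda(G)\le2^{r+2}+3$.

*Proof.* Put $m=2^r$, and suppose that a necklace has at least $4m+4$ joints. Call $c_2,c_4,\dots,c_{4m+4}$ *sentinels*, and split them into two groups of $m+1$ consecutive sentinels. Let $y$ be the input with zeros exactly at the odd-numbered joints. Fix an execution $E^*$ on the all-ones input.

We show by induction on $t$ that the view of each sentinel in $E^*$, through round $t$, also occurs in some execution on $y$. This holds for $t=0$. At the last round it contradicts correctness.

Assume the statement for $t$, and consider one group. There are at most $m$ executions on $y$. So two sentinels $c_i,c_j$ of the group, with $i<j$, have their $t$-round views in the same execution $E$. Let $U$ be the open arc from $c_i$ to $c_j$.

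Give the vertices of $U$ their $t$-round views from $E$, and give all other vertices their $t$-round views from $E^*$. Every edge has both ends following $E$ or both ends following $E^*$. These views therefore form the first $t$ rounds of an execution. Its input has AND equal to zero, because $c_{i+1}\in U$.

In round $t+1$, let the vertices outside $U$ toss the same coins as in $E^*$. Every vertex outside $U\cup\{c_i,c_j\}$ then has the same view as in $E^*$ through round $t+1$. If that vertex is a sentinel, privacy shows that this view also occurs on $y$.

The two groups give disjoint sets $U\cup\{c_i,c_j\}$. Every sentinel lies outside one of them, which completes the induction. ∎

## IV. The Nonseparating Partition Theorem

**Theorem 3 (Nonseparating partition).** Let $H$ be 2-connected, and let $T$ be a spanning tree of $H$ with maximum degree at most $\Delta$. Then $V(H)$ has a partition into $O(\Delta^2\lambda(H))$ classes such that every class $Y$ satisfies:

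1. $Y$ is independent in $T$;
2. $H-Y'$ is connected for every $Y'\subseteq Y$.

The proof has two steps. The first arranges that deleting a few vertices creates only a few cut vertices. This needs preparation: in a wheel, deleting the hub and one rim vertex makes almost every other vertex a cut vertex. For a vertex set $X$, let $H_X$ be obtained from $H$ by deleting all edges outside $T$ that meet $X$.

**Lemma 4 (Few cut vertices).** In the setting of Theorem 3, $V(H)$ has a partition into at most $24\Delta+3$ sets $X$, each independent in $T$, with the following property. For every $Y\subseteq X$, at most $2\Delta(\lambda(H)+4)|Y|$ vertices of $X\setminus Y$ are cut vertices of $H_X-Y$.

Choosing classes greedily would now lose a factor logarithmic in $|V(H)|$. The second step avoids this loss by Haxell's alternating-tree method [14]. Related covering results follow by topological methods [15].

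Let $\mathcal I$ be a nonempty family of subsets of a finite set $X$, closed under taking subsets. Call $v$ *free over* $Y$ if $I\cup\{v\}\in\mathcal I$ for every $I\in\mathcal I$ with $I\subseteq Y$.

**Lemma 5 (Covering).** Let $D$ be a positive integer. Suppose that, for every $Y\subseteq X$, all but at most $D|Y|$ elements of $X$ lie outside $Y$ and are free over $Y$. Then $X$ can be partitioned into at most $2D$ members of $\mathcal I$.

Both lemmas are proved in Appendix A.

*Proof of Theorem 3.* Fix a set $X$ from Lemma 4, and let

$$\mathcal I=\{I\subseteq X: H_X-I\text{ is connected}\}.$$

The set $X$ is independent in the connected graph $H_X$. So every vertex of $X$ has a neighbor outside $X$, and $\mathcal I$ is closed under taking subsets.

Suppose that $v\in X\setminus Y$ is not a cut vertex of $H_X-Y$. Then all its neighbors in $H_X$ lie in one component of $H_X-Y-v$. Any path through $v$ can be rerouted there, so $v$ is free over $Y$. Lemma 5 applies with $D=2\Delta(\lambda(H)+4)+1$. Partitioning each $X$ in this way gives at most $2D(24\Delta+3)$ classes. ∎

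## V. The Network Classification

### A. Keys and local operations

Each vertex $v$ will have a color $\chi(v)$. As in replicated secret sharing, it normally learns the keys of all colors except its own.

Let $p$ be a power of two. For every color $j$, sample a uniform *pad vector* $\kappa_j\in\mathbb Z_p^d$, whose positions are called *slots*. For every ordered pair of distinct colors $i,j$, sample a correlated pair $(R_{ij},R'_{ij})$. It serves an evaluator of color $i$ and a helper of color $j$. All samples are independent.

The *key of color $j$* consists of $\kappa_j$ and the halves $R_{ij}$ and $R'_{ji}$ for all $i\ne j$. A vertex that lacks only the key of its own color thus knows exactly its own half of each pair it might use.

A vertex $v$ *holds* $y\in\mathbb Z_p$ if it knows $y+k$, where $k$ is the sum of a fixed, possibly empty, set of pads of color $\chi(v)$. Two neighbors of different colors, each knowing the key of the other's color, can perform two operations.

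- **Delivery from $v$ to $u$ in slot $s$.** Vertex $v$ sends $(y+k)+\kappa_{\chi(u),s}$, and $u$ subtracts $k$. Now $u$ holds $y$.
- **Evaluation of $g$ at $u$ in slot $s$.** Vertex $u$ holds the arguments $y$ of $g$. It runs the two-party protocol with its neighbor as helper. The helper supplies the pads, and $u$ obtains $g(y)+\kappa_{\chi(u),s}$.

Many vertices may use the same pads and pairs. Privacy only needs to be checked one vertex at a time.

**Lemma 6 (Privacy criterion).** Consider a protocol with a fixed schedule in which all inputs to two-party evaluations depend only on $x$ and the pads. Suppose that the view of $v$ is a fixed function of $x_v$, the output, and the following data.

1. A collection of values $\kappa_{j,s}+f_{j,s}(x)$, with at most one value for each $(j,s)$. Together with $x_v$, these determine all inputs and outputs of $v$ in two-party evaluations.
2. The views of $v$ in those evaluations, which use distinct pairs.
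3. Data depending only on the coins that generate the remaining pairs.

Then the distribution of the view of $v$ depends only on $x_v$ and the output.

*Proof.* For fixed $x$, the values in item 1 are independent and uniform. Condition on all pads. The pairs remain independent, and the inputs to all evaluations are now fixed. The joint distribution of items 2 and 3 therefore depends only on the inputs and outputs of $v$, hence only on $x_v$ and item 1. ∎

This already extends the circuit upper bound of [5] beyond complete graphs. Consider a Boolean circuit with fan-in and fan-out at most two. A *layout of load $L$* places at most $L$ of its nodes at each vertex of $G$, with input $x_v$ at $v$. Every wire must join nodes at equal or adjacent vertices.

**Theorem 7 (Circuits).** If a Boolean function has a circuit with a layout of load $L$ on $G$, then it can be privately computed on $G$ with $O(\sigma^5\lambda^2L^3)$ random bits.

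*Proof.* Win's theorem gives a spanning tree of maximum degree $O(\sigma)$. Apply Theorem 3. Refine its partition by a proper coloring of the graph of edges that carry wires, which has maximum degree at most $4L$. Refine further, if necessary, to have at least three classes. This gives $C=O(\sigma^2\lambda L)$ colors, each with connected complement.

Take $p=2$ and $d=3L$. Every vertex chooses a tree neighbor as its helper. Each vertex then takes part in $O(\sigma L)$ gate evaluations. Sample $O(\sigma L)$ constant-size pairs for each ordered pair of colors. Assign them greedily so that evaluations sharing a vertex use different pairs.

Each pad vector and each pair is sampled by a vertex whose color is not involved in it. Every part of key $j$ is then spread through the connected subgraph of vertices whose color is not $j$.

Process the circuit in order, using deliveries for wires and evaluations for gates. Always use a slot that is new to the receiver. Finally, the helper of the output vertex reveals the last pad, and the output is sent to everyone. That pad is determined by the output and the value already held. Lemma 6 applies, and the cost is $O(C^2\sigma L)$. ∎

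For AND we now replace the polynomial dependence on $\lambda$ by a logarithm.

### B. Pieces and their colors

Set $\Delta=\lceil3\sigma\rceil+4$. A *piece* is a nonempty connected vertex set $K$ with exactly two neighbors $a,b$, its *terminals*. Let $G_K$ be the graph induced on $K\cup\{a,b\}$, without the edge $ab$. Call $K$ *serial* if some vertex of $K$ separates $a$ from $b$ in $G_K$, and *rigid* otherwise.

The next lemma is a form of Tutte's decomposition [16]. Appendix B gives a direct proof.

**Lemma 8 (Structure of a piece).** Every piece $K$ has a nonempty *core* $X\subseteq K$ such that the components of $G[K\setminus X]$ are pieces, called *subpieces*. Obtain the *skeleton* $H$ from $G_K$ by contracting each subpiece to a node of degree two. The core can be chosen so that the following hold.

1. If $K$ is serial, then $X=\{c_1,\dots,c_m\}$ with $m\le\lambda-2$. Put $c_0=a$ and $c_{m+1}=b$. Every subpiece, and every edge of $G_K$ within $X\cup\{a,b\}$, joins some $c_t$ to $c_{t+1}$. Those joining $c_t$ to $c_{t+1}$ form *section $t$*. Each section has at most $2\sigma$ subpieces. It contains an edge, or a rigid subpiece, or two subpieces.
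2. If $K$ is rigid, then $H$ is 2-connected and $\lambda(H)\le8$. Moreover, $H$ has a spanning tree of maximum degree at most $\Delta$ in which $a$ and $b$ are leaves.

Let $q=O(\Delta^2)$ be the bound of Theorem 3 for $\lambda(H)\le8$. We use $C=4q+11$ colors and assign them recursively. A piece comes with a *source* $a$ and a *sink* $b$, both already colored. It also comes with three *reserved* colors, different from $\chi(a)$ and $\chi(b)$. We color its core, reserve colors for its subpieces, and choose a spanning tree $T$ of its skeleton.

*Rigid pieces.* Take $T$ from Lemma 8 and apply Theorem 3. Give each class four colors of its own, avoiding $\chi(a)$ and $\chi(b)$. Core vertices in the class receive the first, and subpieces in the class reserve the other three.

The terminals of each subpiece get different colors. Indeed, they cannot be two core vertices of one class, because deleting them separates that subpiece from $a$ in $H$.

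*Serial pieces.* Give $c_1$ the first reserved color and, if $m\ge2$, give $c_m$ the second. The *middle vertices* $c_2,\dots,c_{m-1}$ all receive the third, called the *middle color*.

Choose two disjoint triples of colors that avoid the reserved colors, $\chi(a)$ and $\chi(b)$. In each section that has subpieces, one of them reserves the first triple and the others reserve the second.

To form $T$, start with an $a$–$b$ path in $H$. Attach each remaining subpiece of a section $t<m$ to $c_{t+1}$. Attach each remaining subpiece of section $m$ to $c_m$.

In both cases, root $T$ at its leaf $b$. The sink of a subpiece is its parent in $T$, and its source is its other terminal. With $d=2\Delta$, every core vertex has at most $d-1$ children. Core vertices that are not middle vertices are called *ordinary*.

Every piece will use a *key list*, with one key of each color. A key in the list may be *shifted*, meaning that a function of $x$ has been added to its pad vector. The correlated halves are never changed. A subpiece inherits the list of $K$, with one exception: in sections $2,\dots,m-2$ of a serial piece, the key of the middle color is shifted as described in Section V-C. The list of a vertex is that of the piece whose core contains it.

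A vertex must not see two different shifts of one pad. The next lemma lets keys travel without this happening.

**Lemma 9 (Relaying a key).** Let $K$ be a piece and $j$ a color, which is not reserved by $K$ if $K$ is serial. There is a path between the terminals through $K$ such that every inner vertex has color different from $j$ and has the same key $j$ in its list as $K$.

*Proof.* Say that a node of $H$ *blocks* $j$ if it is a core vertex of color $j$ or a serial subpiece reserving $j$. In a rigid piece, the blocking nodes lie in one class, so deleting them leaves $H$ connected. In a serial piece, no core vertex blocks $j$. Also, for every color, every section contains an edge or a subpiece that does not block it.

In either case $H$ has an $a$–$b$ path without blocking nodes. The subpieces on this path inherit key $j$ unchanged. Expand them by induction. ∎

### C. An explicit protocol

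Write $z_v=1-x_v$, so that the task is to decide whether some $z_v$ is nonzero. Let $p$ be the least power of two with $p\ge d^2\lambda$. The only evaluation used is the *zero test* $y\mapsto[y\ne0]$. On padded values it compares two numbers and adds the result to a pad. Its circuit therefore has size $O(\log p)$.

We describe a recursive procedure for a piece $K$. All keys and pads refer to the list of $K$.

*Assumptions.* Each terminal knows every key except possibly that of its own color, and each key is known to at least one terminal. Optionally, the source holds an integer $0\le y_a\le d\lambda$. Otherwise put $y_a=0$.

*Result.* An ordinary vertex of $K$ delivers to the sink, in a prescribed slot, the bit

$$\Big[\,y_a+\sum_{v\in K}z_v\ne0\,\Big]. \tag{3}$$

The procedure sends nothing else to the terminals, except that a source supplying a value may serve once as a helper.

**Step 1: supply the core.** Every core vertex receives all keys except that of its own color. Keys travel along paths of the skeleton and cross subpieces by Lemma 9. The paths exist for the following reasons.

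- Let $K$ be rigid. If $j\notin\{\chi(a),\chi(b)\}$, both terminals know key $j$, and the nodes that do not block $j$ form a connected graph. Otherwise no node blocks $j$. The key then spreads along $T$ from a terminal that knows it, avoiding the other terminal, which is a leaf.
- Let $K$ be serial. Every section can pass every key. If no core vertex has color $j$, key $j$ travels along the core from a terminal that knows it. Otherwise both terminals know it, and the core vertices of color $j$ form an interval. The source supplies those before the interval, and the sink supplies those after it.

In particular, when there are middle vertices, the key of the middle color crosses only sections $0$ and $m$ in this step.

**Step 2: collect along $T$.** Process $T$ from the leaves to the root. The children of each core vertex use distinct slots among $1,\dots,d-1$.

A vertex that holds a value *passes it on* as follows. If its parent is a vertex, it delivers the value directly. If its parent is a subpiece, the value becomes the optional input of that subpiece. The source passes on $y_a$ when it has one. Each subpiece is processed recursively.

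An ordinary vertex $u$ adds $z_u$ to the values delivered to it. If there was at least one delivery, it applies the zero test in slot $d$, using one of the delivering neighbors as helper. It passes on the resulting bit.

Middle vertices only count. Let $i$ be the middle color, and let $\pi^1$ be its pad vector in the list of $K$. Vertex $c_1$ knows key $i$. For $t=1,\dots,m-2$, do the following.

1. Process section $t$ with $\pi^t$ as the pad vector of color $i$. In each used slot $s$, vertex $c_{t+1}$ obtains $\pi^t_s+y_s$ for a bit $y_s$. Put $y_s=0$ in the unused slots.
2. Relay key $i$, with pad vector $\pi^t$, from $c_t$ across the section. On the last edge, omit the used slots. If $t=m-2$, also omit the correlated halves on that edge.
3. Vertex $c_{t+1}$ forms
$$\pi^{t+1}=\pi^t+(y_1,\dots,y_d)+(z_{c_{t+1}},0,\dots,0).$$

For $2\le t\le m-2$, vertex $c_t$ passes on no value. It knows the whole list used in section $t$, so the assumptions for the subpieces there are met. Every other subpiece has terminals of different colors, and Step 1 provides its assumptions.

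At the end, $c_{m-1}$ knows

$$\sum_s\pi^{m-1}_s=y+\sum_s\pi^1_s,$$

where $y\le d\lambda$ is the sum of all bits collected by the middle vertices. It therefore holds $y$ with respect to the list of $K$. It passes on this value through section $m-1$, which uses that list.

Every sum formed at an ordinary vertex is a nonnegative integer smaller than $d^2\lambda\le p$. It vanishes in $\mathbb Z_p$ only when all its terms vanish. Induction on $|K|$ now gives (3). All held values and all shifts are functions of $x$ alone.

### D. Completing the classification

**Theorem 10 (Randomness of AND on a network).** Every 2-connected graph $G$ satisfies

$$\max\{\sigma/2-1,\ \log_2\lambda-3\}\ \le\ \rho(G)\ \le\ O\big(\sigma^4\log(\sigma\lambda)\big).$$

The upper bound is achieved with only one vertex tossing coins.

*Proof.* The lower bounds are Propositions 1 and 2.

For the upper bound, choose an edge $ab$ and give its ends different colors. Vertex $a$ samples all keys and sends $b$ every key except that of color $\chi(b)$. There are between one and $2\sigma$ components of $G-\{a,b\}$, and each is a piece. Process each with source $a$, sink $b$, the original keys, no optional input, and its own slot below $d$. Each may reserve any three colors other than $\chi(a)$ and $\chi(b)$. Vertex $a$ delivers $z_a$ in one further slot below $d$.

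Vertex $b$ adds $z_b$ and applies the zero test in slot $d$, with a delivering vertex other than $a$ as helper. The helper then reveals the pad in slot $d$. Thus $b$ learns the AND, which is sent to everyone.

The pad vectors use $Cd\log_2p$ bits and the pairs use $O(C^2\log p)$ bits. Since $C=O(\sigma^2)$, $d=O(\sigma)$ and $p=O(\sigma^2\lambda)$, the cost is as stated.

It remains to check privacy. Vertex $a$ receives only the output. For any other vertex $v$ we verify Lemma 6.

For $j\ne\chi(v)$, every copy of key $j$ received by $v$ is the one in its own list. This holds for keys it receives as a core vertex and, by Lemma 9, for keys it relays. In each slot of its own color, $v$ obtains at most one value: a delivery, the output of its zero test, or an unused slot handed to a middle vertex. Each such value is the original pad plus a function of $x$. These values and $x_v$ determine the delivery messages received by $v$, and its inputs and outputs in zero tests. Together with the output, they also determine the pad revealed to $b$.

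A vertex is an evaluator at most once. It is a helper at most once, because it makes at most one delivery. The two roles use different pairs. Only $b$, ordinary vertices and last middle vertices $c_{m-1}$ take these roles, and none of them receives the halves in the key of its own color. Lemma 6 therefore applies. ∎

**Corollary 11.** On a family of 2-connected graphs, $\rho$ is bounded if and only if both $\sigma$ and $\lambda$ are bounded. On every family with bounded $\sigma$, one has $\rho=\Theta(\log\lambda)$.

*Proof.* Combine Theorem 10 with $\rho(G)\ge\rho(K_n)\ge2$, where $n=|V(G)|$ and the last inequality is from [6]. ∎

The table lists some consequences.

| 2-connected network | $\sigma$ | $\lambda$ | $\rho$ |
|---|---|---|---|
| Cycle of length $n$ | $1$ | $n$ | $\Theta(\log n)$ |
| Hamiltonian | $1$ | any | $\Theta(\log\lambda)$ |
| Bounded degree | $O(1)$ | any | $\Theta(\log\lambda)$ |
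| 3-connected, and Hamiltonian or of bounded degree | $O(1)$ | $2$ | $\Theta(1)$ |
| 3-connected planar | $<2$ | $2$ | $\Theta(1)$ |

For the last row, let $|S|\ge3$ and contract each component of $G-S$. Each has at least three neighbors in $S$. The edge bound for planar bipartite graphs then gives $\omega(G-S)\le2|S|-4$.

## VI. Conclusion

Two graph parameters decide whether a 2-connected network can compute AND privately with bounded randomness. By Theorem 7, any family of networks that can do so can also evaluate all circuits of bounded load with bounded randomness. The necklace obstruction is invisible to binary multi-secret sharing, since a long cycle has a two-bit sharing scheme.

The dependence on $\sigma$ is determined only up to a polynomial. It remains open whether $\rho=\Theta(\sigma+\log\lambda)$ for every 2-connected graph. The exact constant on complete graphs and privacy against coalitions are not addressed here.

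## Appendix A. Proofs for the Partition Theorem

### A. Proof of Lemma 4

*Choosing the sets.* The *branches* at a vertex $v$ are the components of $T-v$. Let $\Gamma_v$ be the simple graph on these branches in which two are adjacent when an edge of $H$ joins them. It is connected, because $H-v$ is connected.

Following the sparse certificates of [17], let $\Gamma'_v$ be the union of a spanning tree of $\Gamma_v$ and a maximal forest of the remaining edges. It has at most $2\Delta$ edges. Every cut of $\Gamma_v$ with at least two edges contains at least two edges of $\Gamma'_v$.

For an edge $e$ of $H$, let $P_e$ be the path in $T$ between its ends. For each pair of branches adjacent in $\Gamma'_v$, consider the edges $e$ joining them. Their paths all contain $v$. At most three of these paths have the same intersection as all of them: fix one path, and choose two that cut it shortest on the two sides of $v$. Say that $v$ *protects* the corresponding edges.

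Thus $v$ protects at most $6\Delta$ edges, none incident with $v$. Root $T$ arbitrarily. Draw an arrow from $v$ to its parent and to both ends of every edge it protects. Outdegrees are at most $12\Delta+1$, so the underlying graph has a proper coloring with $24\Delta+3$ colors.

Let $X$ be a color class. It is independent in $T$, hence in $H_X$, and its vertices have degree at most $\Delta$ in $H_X$. For $v\in X$, all edges protected by $v$ survive in $H_X$. In particular, $H_X-v$ is connected.

**Claim.** A necklace of $H_X$ with all joints in $X$ has at most $\lambda(H)+2$ joints.

*Proof.* Let the joints be $c_1,\dots,c_k$, and assume $k\ge5$. Since $T$ is connected, it joins the two joints of a bead within that bead for all but at most one bead. Relabel so that it does so for beads $1,\dots,k-1$. These paths form a tree path $P$ through $c_1,\dots,c_k$ in order.

Give $c_i$ position $i$. For $i<k$, give the vertices of $W_i$ position $i+\frac12$. Give a vertex of $W_k$ position $\frac12$ or $k+\frac12$, according as its tree path to $P$ ends at $c_1$ or at $c_k$.

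Fix $1<i<k$. Let $A$ and $B$ be the branches at $c_i$ containing $c_{i-1}$ and $c_{i+1}$. Every other branch contains no joint, so it lies in $W_{i-1}$ or in $W_i$. Call $A$ and the branches in $W_{i-1}$ *left*, and call the others *right*. Following tree paths to $P$ shows that the left branches contain exactly the vertices of position less than $i$.

A branch inside $W_{i-1}$ or $W_i$ has all its neighbors in $H_X$ within its own bead. Hence $AB$ is the only possible edge of $\Gamma'_{c_i}$ between left and right. By the cut property and connectivity, $AB$ belongs to $\Gamma'_{c_i}$ and is the only such edge of $\Gamma_{c_i}$.

Let $e$ be an edge of $H_X$ between $A$ and $B$. The cycle $P_e+e$ enters $c_i$ from one bead and leaves into the other. It must therefore pass through all joints, so $P\subseteq P_e$. This applies to the protected edges between $A$ and $B$. By their choice, it applies to every edge of $H$ between $A$ and $B$.

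Now take any edge $e$ of $H$. Suppose that some integer in $[2,k-1]$ lies strictly between the positions of its ends. Then $P\subseteq P_e$, so one end has position less than $2$ and the other has position greater than $k-1$. If there is no such integer, then both positions are at most $2$, or both are at least $k-1$, or both lie in one interval $[i,i+1]$.

Thus $c_2,\dots,c_{k-1}$ are the joints of a necklace of $H$. Its sets are $W_2,\dots,W_{k-2}$ and the set of all remaining vertices. Hence $k-2\le\lambda(H)$. ∎

*Counting cut vertices.* Fix $Y\subseteq X$. Let $Q$ consist of the cut vertices of $H_X-Y$ that lie in $X$. Mark the neighbors of $Y$ in $H_X$. There are at most $\Delta|Y|$ marked vertices, and none lies in $X$.

If $v\in Q$ lies in the component $D$ of $H_X-Y$, then every component of $D-v$ contains a marked vertex. Otherwise $H_X-v$ would be disconnected.

Consider the forest of blocks and cut vertices of $H_X-Y$. Place each mark at its cut-vertex node if it has one, and otherwise at its unique block. In each tree, keep the smallest subtree containing the marked nodes. The resulting forest contains $Q$. It is the union of at most $2\Delta|Y|$ paths whose inner nodes are unmarked and have degree two in that forest.

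Let $v_1,\dots,v_k$ be the members of $Q$ among the inner nodes of one such path, in order. Each splits its component into exactly two sides. For $i<k$, let $W_i$ consist of the vertices on the $v_{i+1}$ side of $v_i$ and on the $v_i$ side of $v_{i+1}$. These sets contain no marks, so they have no neighbors in $Y$. Neither do the $v_i$.

Put all remaining vertices of $H_X$ into $W_k$. If $k\ge3$, this is a necklace of $H_X$, so $k\le\lambda(H)+2$ by the claim. Counting also the two ends of each path gives

$$|Q|\le2\Delta(\lambda(H)+4)|Y|. \qquad∎$$

### B. Proof of Lemma 5

We add elements one at a time. Suppose that $X'\subset X$ has a partition into $2D$ possibly empty members of $\mathcal I$, but $X'\cup\{u\}$ has none.

A *state* consists of such a partition $I_1,\dots,I_{2D}$ of $X'$ and a sequence of triples $(v_t,j_t,B_t)$, $1\le t\le r$, satisfying the following.

1. The sets $B_t\subseteq I_{j_t}$ are pairwise disjoint, and they are nonempty for $t<r$.
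2. The element $v_t$ lies in $\{u\}\cup B_1\cup\dots\cup B_{t-1}$ and not in $I_{j_t}$.
3. The element $v_t$ is free over
$$Z_t=(I_{j_t}\setminus B_t)\cup\{v_s:s<t,\ j_s=j_t\}.$$

The empty sequence gives a state, and there are finitely many states. Choose one whose signature $(|B_1|,\dots,|B_r|,\infty)$ is lexicographically least.

Suppose first that every $B_t$ is nonempty. Put

$$B=\bigcup_tB_t,\qquad Y_j=\bigcup_{t:\,j_t=j}(B_t\cup\{v_t\}).$$

Then $\sum_j|Y_j|\le2|B|$, so some $j$ has $D|Y_j|\le|B|$. By hypothesis, some $v\in B\cup\{u\}$ lies outside $Y_j$ and is free over it. Since $B\cap I_j\subseteq Y_j$, we have $v\notin I_j$. Appending $(v,j,I_j\setminus B)$ gives a state, because $Z_{r+1}=Y_j$. Its signature is smaller, a contradiction.

Hence $r\ge1$ and $B_r=\emptyset$. By condition 3, $I_{j_r}\cup\{v_r\}\in\mathcal I$. The choice of $u$ forces $v_r\ne u$, so $v_r\in B_h$ for some $h<r$, and $j_h\ne j_r$. Move $v_r$ from $I_{j_h}$ to $I_{j_r}$, remove it from $B_h$, and discard the triples after $h$.

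Conditions 1 and 2 persist. For $t\le h$ with $j_t\ne j_r$, the set $Z_t$ does not grow, so condition 3 persists.

For $t\le h$ with $j_t=j_r$, the set $Z_t$ gains $v_r$. Take $I\in\mathcal I$ with $I\subseteq Z_t\cup\{v_r\}$. The old condition 3 for $t$ gives $(I\setminus\{v_r\})\cup\{v_t\}\in\mathcal I$. This set lies in the old $Z_r$, so adding $v_r$ keeps it in $\mathcal I$. Thus $I\cup\{v_t\}\in\mathcal I$, and condition 3 holds again.

We have obtained a state with a smaller signature, a contradiction. ∎

## Appendix B. The Structure of a Piece

We prove Lemma 8. Since $G$ is 2-connected, every nonempty connected subset of $K$ has at least two neighbors.

### A. Serial pieces

Let $X$ consist of all vertices that separate $a$ from $b$ in $G_K$. Number them $c_1,\dots,c_m$ along an $a$–$b$ path. An edge of $G_K$, or a component of $G[K\setminus X]$, joining nonconsecutive members of $c_0,\dots,c_{m+1}$ would bypass one of them. So each such edge or component joins exactly two consecutive members.

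It follows that $c_0,\dots,c_{m+1}$ are the joints of a necklace of $G$, whose last bead is the complement of $K$. Hence $m+2\le\lambda$.

The subpieces of section $t$ are components of $G-\{c_t,c_{t+1}\}$, so there are at most $2\sigma$ of them. Every section is nonempty. If a section consisted of one serial subpiece and no edge, a separating vertex of that subpiece would also separate $a$ from $b$. This contradicts the choice of $X$.

### B. Rigid pieces

Choose a minimal nonempty $X\subseteq K$ such that every component of $G[K\setminus X]$ has exactly two neighbors. The set $K$ itself qualifies, so such an $X$ exists. Since $K$ is connected, every subpiece has a terminal in $X$. Thus $|X|\ge2$, as a single core vertex would separate $a$ from $b$.

Define a simple graph $H^*$ on $X\cup\{a,b\}$. Its edges are those of $G$ on this set, the terminal pairs of the subpieces, and $ab$.

*The graph $H^*$ is 3-connected.* Suppose that a set $S$ of at most two vertices separates it. Because $ab$ is an edge, some component $D$ of $H^*-S$ avoids $a$ and $b$. The union of $D$ and its adjacent subpieces is connected in $G$ and has all its neighbors in $S$. So $|S|=2$ and this union is a piece. Since $H^*[X]$ is connected, $S\ne\{a,b\}$, and hence $X\setminus D$ is nonempty. Then $X\setminus D$ contradicts the minimality of $X$.

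The skeleton $H$ is obtained from the 2-connected graph $H^*-ab$ by replacing each edge with one or more parallel paths of length at most two. It is therefore 2-connected.

*Necklaces.* Suppose that $H$ has a necklace with joints $v_1,\dots,v_k$ and $k\ge9$. Read indices modulo $k$. The open arcs from $v_1$ to $v_4$, from $v_4$ to $v_7$, and from $v_7$ to $v_{10}$ are disjoint. One of them, $U$, avoids $a$ and $b$. Its two end joints separate it from the opposite open arc $U'$, even in $H+ab$.

Both $U$ and $U'$ contain a whole bead. Every bead contains an edge, since $H$ is 2-connected, and contracted nodes are pairwise nonadjacent. So both arcs contain a vertex of $H^*$. But any two vertices of $H^*$ are joined by three internally disjoint paths in $H+ab$. This contradiction gives $\lambda(H)\le8$.

*The tree.* The graph $J=H-\{a,b\}$ is connected. For a nonempty $S\subseteq V(J)$, put $S_0=S\cap X$. The components of $J-S_0$ correspond to distinct components of $G-(S_0\cup\{a,b\})$. Deleting a contracted node adds at most one component. Hence

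$$\omega(J-S)\le\sigma(|S_0|+2)+|S\setminus S_0|\le3\sigma|S|.$$

By Win's theorem, $J$ has a spanning tree of maximum degree at most $\lceil3\sigma\rceil+2$. Attaching $a$ and $b$ as leaves gives the required tree. ∎
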